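# Strong convergence under relative errors for pseudo-monotone variational inequalities with non-Lipschitz mappings: the sharp level $1/\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider solvable variational inequalities with a continuous pseudo-monotone mapping on a closed convex subset of a real Hilbert space. Projections are exact, but each value of the mapping may carry an arbitrary error of norm up to $\sigma$ times the natural residual. For every known $\sigma<1/\sqrt2$ we construct a method that converges strongly to a solution, without uniform or weak continuity of the mapping. This method uses an exhaustive search and comes with no complexity bound. The constant is best possible: for $\sigma=1/\sqrt2$, every deterministic or randomized method fails on some uniformly continuous problem in the plane. We also give a recursive projection method that converges strongly for the same class of mappings when the error level decreases slowly. For Hölder continuous mappings it reaches residual $\varepsilon$ after a dimension-free number of evaluations polynomial in $1/\varepsilon$, and the error level it needs is only a negative power of $\log(1/\varepsilon)$.

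**Keywords** Variational inequality · Pseudo-monotone mapping · Non-Lipschitz mapping · Relative error · Strong convergence

**Mathematics Subject Classification** 47J20 · 47J25 · 65K15 · 90C33

## 1 Introduction

Let $C$ be a non-empty closed convex subset of a real Hilbert space $H$, and let $A:C\to H$. This paper concerns the *variational inequality problem* (VIP): find $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C.\tag{1}$$

We write $S$ for its solution set. Many models in optimization, mechanics and economics have this form (see [8, 10]).

The extragradient method of Korpelevich [11] solves (1) for monotone Lipschitz continuous mappings. In finite dimensions, a linesearch makes the Lipschitz condition unnecessary [9]. Thong, Shehu and Iyiola [17] treated non-Lipschitz mappings in Hilbert spaces by the following scheme, whose half-space goes back to Solodov and Tseng [16].

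---
**Algorithm 1** ([17])

**Initialization:** Take $\gamma>0$, $l,\mu\in(0,1)$ and $x_1\in H$.

**Step 1.** Put $y_n=P_C(x_n-\lambda_nAx_n)$, with the largest $\lambda_n\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $\lambda_n\langle Ax_n-Ay_n,x_n-y_n\rangle\le\mu\|x_n-y_n\|^2$.

**Step 2.** Obtain $x_{n+1}$ by projecting $x_n$ onto $\{x:\langle x_n-y_n-\lambda_n(Ax_n-Ay_n),x-y_n\rangle\le0\}$.

---

By [17, Theorem 3.5], Algorithm 1 converges weakly to a solution if $S\neq\emptyset$ and $A$ is pseudo-monotone and uniformly continuous on $H$ and sequentially weakly continuous on $C$. A viscosity variant converges strongly under the same hypotheses on $A$ [17, Theorem 3.6].

Later work relaxed the monotonicity. Wang, Liu and Yang [19] study uniformly continuous quasimonotone mappings for which $\|A\cdot\|$ is weakly lower semicontinuous. Deng, Hu and Fang [5] keep all previous half-spaces and obtain strong convergence for weak-to-strong continuous mappings with a Minty solution.

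These results use exact values of $A$. For inexact values, summable errors are admissible in the monotone Lipschitz case [7]. A *relative* error, in the sense of Polyak [13], is admissible for the extragradient method when $A$ is strongly monotone and Lipschitz, at a level that depends on the condition number [18]. The method of Solodov and Svaiter [15] allows a fixed relative error in a proximal subproblem, but builds its half-space from an exact value of the operator. Algorithm 1 can diverge at every positive relative error level (Example 4.1). We are led to the following question.

**Question:** Can a convergent sequence still be computed for non-Lipschitz pseudo-monotone mappings if their values have a fixed relative error, and how large may this error be?

We determine the exact answer, with errors measured against the natural residual (Definition 2.2). Our results are as follows.

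- Let $A$ be continuous and pseudo-monotone on $C$, with $S\ne\emptyset$. For every known error level $\sigma<1/\sqrt2$ there is a strongly convergent method (Theorem 3.2). Compared with [17, Theorem 3.5], the convergence is strong, uniform and weak continuity are both dropped, and every value may be wrong by 70% of the residual.
- For $\sigma\ge1/\sqrt2$, no deterministic or randomized method converges on all problems, even in $\mathbb R^2$ and under all the hypotheses of [17] (Theorem 3.3).
- The method of Theorem 3.2 is an exhaustive search. We therefore also give a recursive projection method, which converges strongly for the same mappings but needs slowly decreasing error levels. Under uniform continuity on bounded sets, we bound its number of evaluations and its precision independently of the dimension (Theorem 3.6).

With exact values, keeping all half-spaces is a known route to norm convergence. The main novelty here is the tolerance to errors and its sharp limit. Unlike the viscosity method of [17], our methods do not prescribe which solution is reached.

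Section 2 collects the tools. Section 3 contains the algorithms and the three theorems, and Sect. 4 gives two examples.

## 2 Preliminaries

We write $B(x,R)$ for the closed ball, $P_C$ for the metric projection, and
$$N_C(y)=\{\nu\in H:\langle\nu,x-y\rangle\le0\ \ \forall x\in C\}$$
for the normal cone at $y\in C$. The distance to the empty set is $+\infty$.

**Definition 2.1** A mapping $A:C\to H$ is *pseudo-monotone* if, for $x,y\in C$, the inequality $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.

A monotone mapping multiplied by a positive function is pseudo-monotone. The *natural residual* at $y\in C$ is
$$r(y)=\|y-P_C(y-Ay)\|.$$
It vanishes exactly on $S$. If $A$ is continuous, then $r$ is continuous and $S$ is closed.

**Definition 2.2** Let $0\le\sigma<1$. A *$\sigma$-value* of $A$ at $y\in C$ is any $a\in H$ with
$$\|a-Ay\|\le\sigma\,r(y).\tag{2}$$
If moreover $\nu\in N_C(y)$, $a+\nu\ne0$ and $u=(a+\nu)/\|a+\nu\|$, we call $(y,u)$ a *$\sigma$-cut*.

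Nothing else is assumed about the errors. They may depend on the whole history of the computation.

**Remark 2.1** For $C=H$, condition (2) is the usual bound $\|a-Ay\|\le\sigma\|Ay\|$. With constraints, that usual bound would not determine the solution. For instance, two nearby non-zero constant mappings on a ball could give the same answers and have different unique solutions.

**Lemma 2.1** ([2, 6]) *The projection $P_C$ is non-expansive, and $y=P_Cq$ if and only if $y\in C$ and $q-y\in N_C(y)$. For $x\in C$, $a\in H$ and $\alpha\ge\beta>0$,*
$$\frac{\|x-P_C(x-\alpha a)\|}{\alpha}\le\frac{\|x-P_C(x-\beta a)\|}{\beta}.$$

**Lemma 2.2** *Let $a$ be a $\sigma$-value at $y$ and let $\nu\in N_C(y)$. Put $d=a+\nu$ and $d^*=Ay+\nu$.*

i) *$r(y)\le\|d^*\|$ and $\|d-d^*\|\le\sigma\|d^*\|$. In particular, $d=0$ if and only if $d^*=0$.*

ii) *If $d\ne0$, then $u=d/\|d\|$ and $t=\|d\|/\|d^*\|^2$ satisfy $\|u-td^*\|\le\sigma$.*

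iii) *If $d\neq0$, $z\in C$ and $\langle Ay,z-y\rangle\le0$, then $\langle u,z-y\rangle\le\sigma\|z-y\|$.*

*Proof* We have $r(y)=\|P_C(y+\nu)-P_C(y-Ay)\|\le\|d^*\|$, which gives i). For ii),
$$\|u-td^*\|^2=1-\frac{2\langle d,d^*\rangle}{\|d^*\|^2}+\frac{\|d\|^2}{\|d^*\|^2}=\frac{\|d-d^*\|^2}{\|d^*\|^2}\le\sigma^2.$$
In iii) we have $\langle d^*,z-y\rangle\le0$, so $\langle u,z-y\rangle\le\langle u-td^*,z-y\rangle\le\sigma\|z-y\|$. □

The next lemma is the classical existence theorem (see [4]) with a multiplier for a ball constraint.

**Lemma 2.3** *Let $A$ be continuous and pseudo-monotone on $C$. Let $D\subset C$ be closed and convex, $x\in D$ and $R>0$. There exist $z\in D\cap B(x,R)$ and $\tau\ge0$ such that:*

i) *$\langle Ay,z-y\rangle\le0$ for all $y\in D\cap B(x,R)$;*

ii) *$\langle Az+\tau(z-x),y-z\rangle\ge0$ for all $y\in D$, and $\tau=0$ unless $\|z-x\|=R$.*

*Proof* Put $E=D\cap B(x,R)$. By the Hartman–Stampacchia theorem [10], the VIP on the convex hull of any finite subset of $E$ has a solution. By pseudo-monotonicity, the weakly compact sets $\{z\in E:\langle Ay,z-y\rangle\le0\}$, $y\in E$, therefore have the finite intersection property. A common point $z$ satisfies i).

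Replacing $y$ by $z+t(y-z)$ in i) and letting $t\downarrow0$ gives $-Az\in N_E(z)$. Since $D$ meets the interior of the ball, $N_E(z)=N_D(z)+N_{B(x,R)}(z)$ [2, Chap. 16]. This gives ii). □

## 3 Main results

Our convergence theorems use three conditions.

**Condition 1** $C$ is non-empty, closed and convex, and $H$ is an arbitrary real Hilbert space.

**Condition 2** $A:C\to H$ is norm continuous and pseudo-monotone on $C$.

**Condition 3** $S\ne\emptyset$.

### 3.1 Strong convergence at a fixed error level

Fix $0\le\sigma<1/\sqrt2$ and put
$$\kappa=\sqrt{1-\sigma^2}-\sigma>0.$$

By Lemma 2.2 iii), a $\sigma$-cut excludes solutions from a cone rather than from a half-space. The set that remains is not convex. We therefore use the cuts to estimate the distance to $S$, and choose the iterates by means of this estimate. The selection rule borrows the idea of a finite-injury priority argument [14].

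Fix vectors $\beta^n\in\mathbb Q^{2n-1}$, $n\ge1$, such that every finite rational vector, padded with zeros, occurs among them.

---
**Algorithm 2**

**Initialization:** Take $x_0\in C$ and put $e_1=x_0$.

**Iterative Steps:** For $n=1,2,\dots$ do the following.

**Step 1.** Compute
$$q_n=\sum_{i=1}^{2n-1}\beta_i^ne_i,\qquad y_n=P_Cq_n,$$
and obtain a $\sigma$-value $a_n$ at $y_n$. Put $e_{2n}=y_n$ and $e_{2n+1}=a_n$.

**Step 2.** Put $d_n=a_n+q_n-y_n$ and $u_n=d_n/\|d_n\|$, with $u_n=0$ if $d_n=0$. Define
$$h_n(x)=\langle u_n,x-y_n\rangle-\sigma\|x-y_n\|,\qquad g_n=\max\{0,h_1,\dots,h_n\}.$$

**Step 3.** For $j=0,1,\dots,n$, let $w_j^n$ be the point $y_i$ with the smallest index $i\le n$ such that
$$g_n(y_i)\le2^{-j}\quad\text{and, if }j\ge1,\quad\kappa\|y_i-w_{j-1}^n\|\le4\cdot2^{-j}.\tag{3}$$
Leave this loop as soon as no such index exists. Let $x_n$ be the last point found, or $x_0$ if none was found.

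---

Each iteration is a finite computation with one evaluation and one projection.

Fix a run of the algorithm. Let $V$ be the closed linear span of $\{e_i\}$ and put $C_V=C\cap V$. Every finite rational combination of the $e_i$ is some $q_n$, so $\{q_n\}$ is dense in $V$. Since $P_Cq_n\in V$, continuity gives $P_C(V)\subset V$. Consequently,
$$P_C=P_{C_V}\text{ on }V,\qquad\{y_n\}\text{ is dense in }C_V,\qquad u_n\in V.\tag{4}$$

Put $g=\sup_ng_n$. Although $V$ need not contain the true values of $A$, the function $g$ gives a two-sided error bound.

**Lemma 3.1** *Under Conditions 1–2,*
$$\kappa\operatorname{dist}(x,S\cap V)\le g(x)\le2\operatorname{dist}(x,S)\quad\forall x\in C_V.\tag{5}$$

*Proof* If $p\in S$, then $\langle Ay_n,p-y_n\rangle\le0$ by pseudo-monotonicity. Thus $h_n(p)\le0$, by Lemma 2.2 iii) if $u_n\neq0$ and trivially otherwise. Each $h_n$ is 2-Lipschitz, so the upper bound follows.

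For the lower bound, it suffices to prove $g(x)\ge\kappa R$ whenever $0<R<\operatorname{dist}(x,S\cap V)$. Take $z$ and $\tau$ from Lemma 2.3 with $D=C_V$, and put
$$\nu=-P_VAz-\tau(z-x)\in V.$$
By Lemma 2.3 ii), $\langle\nu,y-z\rangle\le0$ for $y\in C_V$. Hence (4) gives $P_C(z+\nu)=z$, that is, $\nu\in N_C(z)$.

Let $d^*=Az+\nu$. The choice of $R$ implies $z\notin S$, so
$$\|d^*\|\ge r(z)>0,\qquad P_Vd^*=\tau(x-z).$$

Choose indices $n_k$ with $q_{n_k}\to z+\nu$. Then $y_{n_k}\to z$. By continuity of $A$ at $z$,
$$d_k^*:=Ay_{n_k}+q_{n_k}-y_{n_k}\to d^*.$$
For large $k$, Lemma 2.2 shows that $u_{n_k}$ is a unit vector and that $\|u_{n_k}-t_kd_k^*\|\le\sigma$ with $0<t_k\le2/\|d_k^*\|$. In particular, $\{t_k\}$ is bounded. Applying $P_V$, which fixes $u_{n_k}$, we get
$$\limsup_{k\to\infty}\|u_{n_k}-t_k\tau(x-z)\|\le\sigma.\tag{6}$$

Since $\sigma<1$, this forces $\tau>0$, and so $\|x-z\|=R$. Put $v=(x-z)/R$. A unit vector at distance $s<1$ from the ray $\mathbb R_+v$ has inner product $\sqrt{1-s^2}$ with $v$. Thus (6) yields $\liminf_k\langle u_{n_k},v\rangle\ge\sqrt{1-\sigma^2}$, and
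$$g(x)\ge\liminf_{k\to\infty}h_{n_k}(x)\ge R\sqrt{1-\sigma^2}-\sigma R=\kappa R.\qquad\square$$

**Theorem 3.2** *Let Conditions 1–3 hold and let $0\le\sigma<1/\sqrt2$. For every choice of $\sigma$-values, the sequence $\{x_n\}$ of Algorithm 2 converges strongly to a point of $S$.*

*Proof*

**Claim 1** *For $j=0,1,\dots$ there is a smallest index $i=i_j$ such that*
$$g(y_i)\le2^{-j}\quad\text{and, if }j\ge1,\quad\kappa\|y_i-w_{j-1}\|\le4\cdot2^{-j},\tag{7}$$
*where $w_j:=y_{i_j}$.*

The upper bound in (5) gives $g(x_0)<\infty$. The lower bound then gives $S\cap V\neq\emptyset$. For $j=0$, take any $p\in S\cap V$. For $j\ge1$, we have
$$\kappa\operatorname{dist}(w_{j-1},S\cap V)\le g(w_{j-1})\le2\cdot2^{-j},$$
so we can take $p\in S\cap V$ with $\kappa\|p-w_{j-1}\|<4\cdot2^{-j}$. By (4) there are points $y_i$ arbitrarily close to $p$, and $g(y_i)\le2\|y_i-p\|$. Any sufficiently close one satisfies (7).

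**Claim 2** *$\{w_j\}$ converges strongly to some $x^*\in S$, and $\kappa\|w_j-x^*\|\le4\cdot2^{-j}$.*

Convergence and the estimate follow by summing the second inequality in (7). Also $\kappa\operatorname{dist}(w_j,S)\le g(w_j)\le2^{-j}$, and $S$ is closed.

**Claim 3** *For each $j$, the point $w_j^n$ is defined and equals $w_j$ for all large $n$.*

We use induction on $j$. Let $n\ge\max\{j,i_j\}$ and, if $j\geq1$, let $n$ be so large that $w_{j-1}^n=w_{j-1}$. The index $i_j$ satisfies (3), because $g_n\le g$. Each index $i<i_j$ either fails the distance test or has $g(y_i)>2^{-j}$. In the second case $g_n(y_i)>2^{-j}$ for all large $n$. There are finitely many such indices, so eventually $i_j$ is selected.

**Claim 4** *$x_n\to x^*$.*

Fix $j$. For large $n$, Claim 3 shows that $x_n=w_l^n$ for some $l\ge j$, and that $w_j^n=w_j$. Summing the distance tests in (3) gives $\kappa\|x_n-w_j\|\le4\cdot2^{-j}$. With Claim 2,
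$$\limsup_{n\to\infty}\|x_n-x^*\|\le8\cdot2^{-j}/\kappa.$$
Letting $j\to\infty$ finishes the proof. □

**Remark 3.1** Under Conditions 1–2 alone, (5) shows that $S=\emptyset$ if and only if the computed numbers $g_n(x_0)$ tend to infinity.

### 3.2 Sharpness of the error level

Let $C=H=\mathbb R^2$, so that $r(y)=\|Ay\|$. A *method* is any procedure that, at step $n\geq1$, chooses a point $y_n$, receives an answer $a_n$, and outputs a point $x_n$. Its choices are measurable functions of the answers received so far and of a random seed. A scheme with several evaluations per iteration fits this description if it repeats its outputs. The proof below uses the resisting-oracle technique of Nemirovsky and Yudin [12].

**Theorem 3.3** *For every method there exist a bounded, uniformly continuous, pseudo-monotone mapping $A:\mathbb R^2\to\mathbb R^2$ with $S\ne\emptyset$ and a Borel mapping $\tilde A$ with*
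$$\|\tilde Ay-Ay\|\le\|Ay\|/\sqrt2\quad\forall y\in\mathbb R^2\tag{8}$$
*such that, with the answers $a_n=\tilde Ay_n$, the outputs $x_n$ do not converge in probability to a random point of $S$. In particular, the outputs of a deterministic method do not converge to a solution.*

*Proof* We describe a family of problems, and then choose a member that defeats the method. The family has two sets of parameters:

- non-degenerate closed intervals $I_0=[-1,1],I_1,I_2,\dots$, with $I_n\subset\operatorname{int}I_{n-1}$, shrinking to a point $t^*$;
- a finite or infinite sequence of integers $0=n_0<n_1<\cdots$. We put $\varepsilon_k=2^{-n_k}$.

Define $b:\mathbb R\to[-1,1]$ as follows. It equals $-2^{-n}$ at the left endpoint of $I_n$ and $2^{-n}$ at the right endpoint. It is affine between consecutive endpoints, equals $\operatorname{sign}t$ outside $I_0$, and vanishes at $t^*$. Thus $b$ is continuous and non-decreasing, and $t^*$ is its only zero.

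Let $\varphi_k(s)=\max\{-1,\min\{1,s-(-1)^k\}\}$. If $n_{k+1}$ exists, define $\psi_k$ on $[\varepsilon_{k+1},\varepsilon_k]$ by
$$\psi_k(\varepsilon_{k+1})=0,\qquad\psi_k(\theta)=\varepsilon_k-\theta\ \text{ for }\theta\ge2\varepsilon_{k+1},$$
with affine interpolation in between. If $k$ is the last index, put $\psi_k(\theta)=\varepsilon_k-\theta$ on $[0,\varepsilon_k]$.

When $|b(t)|$ lies in the domain of $\psi_k$, set
$$G(s,t)=\big(\varphi_k(s)\psi_k(|b(t)|),\ b(t)\big).$$
If there is no last index, set $G(s,t^*)=0$. The formulas agree where $|b(t)|=\varepsilon_k$, and $\|G\|\le2\varepsilon_k$ where $|b(t)|\le\varepsilon_k$. Hence $G$ is continuous. With $\operatorname{sign}0=0$, put
$$F(s,t)=\big(0,\ \operatorname{sign}(b(t))\,\|G(s,t)\|\big).$$

If there is a last index $k$, let $\Sigma$ be the horizontal strip $\{(s,t):|b(t)|<\varepsilon_k\}$. Otherwise let $\Sigma=\emptyset$. Define
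$$A=G\text{ on }\Sigma,\qquad A=F\text{ outside }\Sigma,\qquad\tilde A=\tfrac12(F+G).$$

**Claim 1** *$A$ is bounded and uniformly continuous, and (8) holds.*

The mapping $F$ is continuous off the line $t=t^*$, and $F=G$ on the boundary of $\Sigma$. If $\Sigma\ne\emptyset$, it contains that line. If $\Sigma=\emptyset$, then $G$ vanishes on the line, so $F$ is continuous there too. Thus $A$ is continuous. Moreover $A=A\circ P_Q$ for the compact rectangle $Q=[-2,2]\times[-1,1]$, which gives boundedness and uniform continuity.

For $t\ne t^*$ we have $\|F\|=\|G\|=\|A\|$ and $\langle F,G\rangle\ge0$. Therefore
$$\|\tilde A-A\|=\tfrac12\|F-G\|\le\|A\|/\sqrt2.$$
For $t=t^*$ we have $\tilde A=A/2$.

**Claim 2** *$A$ is pseudo-monotone. If there is a last index $k$, then $S=\{((-1)^k,t^*)\}$. Otherwise $S=\mathbb R\times\{t^*\}$.*

Here $S$ is the zero set of $A$, which can be read from the definition. Outside $\Sigma$, the vector $A(s,t)$ is vertical and its second coordinate has the sign of $t-t^*$. If $\Sigma=\emptyset$, this gives pseudo-monotonicity at once.

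Let $\Sigma\neq\emptyset$ and $\langle Ax,y-x\rangle\ge0$. If $x\notin\Sigma$, then $y$ lies on the same side of the strip as $x$ and at least as far from it, so $\langle Ay,y-x\rangle\ge0$. If $x\in\Sigma$ and $y\notin\Sigma$, the same inequality holds because $Ay$ points vertically away from the strip. Finally, on $\Sigma$,
$$A(s,t)=(\varepsilon_k-|b(t)|)\left(\varphi_k(s),\ \frac{b(t)}{\varepsilon_k-|b(t)|}\right)$$
is a positive multiple of a monotone mapping. This settles the case $x,y\in\Sigma$.

**Claim 3** *For $n\geq1$, the values of $\tilde A$ outside $\mathbb R\times I_n$ depend only on $I_0,\dots,I_n$ and on those $n_k$ that are at most $n$.*

For $t\notin I_n$, the intervals $I_0,\dots,I_n$ determine $b(t)$, and $|b(t)|>2^{-n}$. Let $k$ be the largest index with $n_k\le n$. If $|b(t)|\ge\varepsilon_k$, then $G(s,t)$ involves only $n_0,\dots,n_k$.

Suppose $|b(t)|<\varepsilon_k$. Either $k$ is last, or $n_{k+1}\ge n+1$ and hence $2\varepsilon_{k+1}\le2^{-n}<|b(t)|$. In both cases the first coordinate of $G(s,t)$ is $\varphi_k(s)(\varepsilon_k-|b(t)|)$. So $G$ is determined, and with it $F$ and $\tilde A$.

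**Claim 4** *The parameters can be chosen so that the method fails.*

Let $E_n$ be the event that $y_i\notin\mathbb R\times I_i$ for all $1\le i\le n$. Before step $n$, we will have fixed $I_0,\dots,I_{n-1}$ and all the $n_k$ that are at most $n$. By Claim 3, these data determine $E_{n-1}$ and determine $y_n$ on $E_{n-1}$.

Take $2^{n+3}$ disjoint closed intervals of equal positive length in $\operatorname{int}I_{n-1}$. Choose $I_n$ among them so that
$$\mathbb P\big(E_{n-1}\cap\{y_n\in\mathbb R\times I_n\}\big)\le2^{-n-3}.$$
This ensures $\mathbb P(E_n)\ge7/8$ for all $n$. On $E_n$, the output $x_n$ is now determined. Write $s_n$ for its first coordinate, and let $k$ be the largest index defined so far. Define $n_{k+1}=n+1$ if and only if
$$\mathbb P\big(E_n\cap\{|s_n-(-1)^k|<\tfrac12\}\big)\ge\tfrac34.\tag{9}$$

If infinitely many $n_k$ are defined, then (9) holds at arbitrarily late steps for both parities of $k$. Thus $\mathbb P(|s_n-s_{n'}|>1)\ge1/2$ for arbitrarily large $n,n'$, and $\{x_n\}$ does not converge in probability.

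If there is a last index $k$, then (9) fails for all large $n$. For these $n$,
$$\mathbb P\big(|s_n-(-1)^k|<\tfrac12\big)<\tfrac34+\tfrac18.$$
So $\{x_n\}$ does not converge in probability to the unique solution $((-1)^k,t^*)$. □

### 3.3 A recursive projection method

We now replace the exhaustive search by projection steps. The aim is a cut whose depth is comparable to a given radius $R$. We first try the direction used in Algorithm 1. If this fails, we perform relaxation steps in the sense of Agmon [1], with cuts computed recursively on smaller balls. Subproblems on small balls are also used for convex minimization in [3].

Lemma 2.3 provides a reference point inside each ball. An error is therefore multiplied only by the current radius, and not by the distance to $S$.

Fix an integer $m\ge1$. For $j\ge0$ put
$$c_j=\frac{j+1}{4(j+2)},\quad\eta_j=\frac1{8(j+2)(j+3)},\quad M_j=\eta_j^{-m},\quad\sigma_j=\frac{\eta_j}{2M_j}.$$
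Then $1/8\le c_j<1/4$, $c_{j+1}=c_j+2\eta_j$, $M_j\ge48$, and $\sigma_{j+1}<\sigma_j<1/16$.

---
**Algorithm 3**

**Initialization:** Take $x_0\in C$.

**Iterative Steps:** Run $\mathrm{Cut}(x_0,2^k,0)$ successively for $k=0,1,2,\dots$. For a center $x\in C$, a radius $R$ and a depth $j$, the procedure $\mathrm{Cut}(x,R,j)$ is as follows.

**Step 1.** Record $x$ as the next term of $\{x_n\}_{n\geq1}$, and obtain a $\sigma_j$-value $a$ at $x$. Take the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ such that
$$y=P_C(x-\lambda a)\quad\text{satisfies}\quad\|x-y\|\le R.$$
Obtain a $\sigma_j$-value $a'$ at $y$, and put $d=(x-y)/\lambda-a+a'$. If $d\ne0$ and $\langle d,x-y\rangle\ge c_jR\|d\|$, return $(y,d/\|d\|)$. Otherwise put $\rho=R/M_j$ and $w=x$.

**Step 2.** Compute $(y,u)=\mathrm{Cut}(w,\rho,j+1)$. If $\langle u,x-y\rangle\ge c_jR$, return $(y,u)$. Otherwise replace $w$ by
$$w^+=P_{B(x,R-\rho)}P_C(w-\eta_j\rho u)$$
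and repeat Step 2.

---

The search for $\lambda$ is finite, since $\|x-P_C(x-\lambda a)\|\le\lambda\|a\|$. Each term $x_n$ costs two evaluations. A call need not terminate; we show that a non-terminating call produces a solution.

**Lemma 3.4** *Under Conditions 1–2, a call $\mathrm{Cut}(x,R,j)$ has the following properties.*

i) *All calls nested in it have centers in $C$ and balls contained in $B(x,R)$.*

ii) *If it terminates, it returns a $\sigma_j$-cut $(y,u)$ with $y\in B(x,R)$ and $\langle u,x-y\rangle\ge c_jR$.*

iii) *It starts at most $N_j:=(M_j/\eta_j)^2=M_j^{2+2/m}$ calls of depth $j+1$.*

*Proof* The point $w^+$ lies on a segment joining $x$ to a point of $C$. Hence $w\in C\cap B(x,R-\rho)$ throughout, which gives i).

A returned pair originates in Step 1 of this call or of a nested one. There $(x-y)/\lambda-a\in N_C(y)$, and the error level is at most $\sigma_j$. Together with i) and the return tests, this gives ii).

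For iii), take $z$ from Lemma 2.3 with $D=C$, and put
$$z'=(1-M_j^{-1})z+M_j^{-1}x\in C\cap B(x,R-\rho).$$
Suppose that Step 2 rejects $(y,u)$. Since $y\in C\cap B(x,R)$, Lemmas 2.3 i) and 2.2 iii) give $\langle u,z-y\rangle\le2\sigma_jR=\eta_j\rho$. Rejection means $\langle u,x-y\rangle<c_jR$. Therefore
$$\langle u,z'-y\rangle\le(\eta_j+c_j)\rho.$$
By ii), applied to the inner call, $\langle u,w-y\rangle\ge(c_j+2\eta_j)\rho$. Subtracting gives $\langle u,w-z'\rangle\ge\eta_j\rho$. Both projections in Step 2 fix $z'$, so
$$\|w^+-z'\|^2\le\|w-\eta_j\rho u-z'\|^2\le\|w-z'\|^2-\eta_j^2\rho^2.$$
Initially $\|w-z'\|\le(M_j-1)\rho$. The number of rejections is thus at most $((M_j-1)/\eta_j)^2\le N_j-1$. □

Put $\omega(x,R)=\sup\{\|Ay-Ax\|:y\in C\cap B(x,R)\}$.

**Lemma 3.5** *If $r(x)\ge\max\{2R,4\omega(x,R)\}$, then $\mathrm{Cut}(x,R,j)$ returns in Step 1.*

*Proof* By (2), $\|x-P_C(x-a)\|\ge\frac{15}{16}r(x)>R$. So $\lambda\le1/2$, and the step $2\lambda$ was rejected. With $v=(x-y)/\lambda$, Lemma 2.1 gives
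$$\|x-y\|>R/2,\qquad\|v\|\ge\tfrac{15}{16}r(x).$$
Let $d^*=Ay+v-a$. Then
$$\|d^*-v\|\le\|Ay-Ax\|+\|Ax-a\|\le\tfrac5{16}r(x)\le\tfrac13\|v\|.$$
Since $v-a\in N_C(y)$, Lemma 2.2 i) yields $\|d-d^*\|\le\|d^*\|/16\le\|v\|/12$. Hence $\|d-v\|<\|v\|/2$. So $d\ne0$, and its angle with $v$ is at most $\pi/6$. It follows that
$$\langle d,x-y\rangle\ge\tfrac{\sqrt3}4R\|d\|\ge c_jR\|d\|.\qquad\square$$

**Theorem 3.6** *Let Conditions 1–3 hold, and put $\bar R=\max\{1,34\operatorname{dist}(x_0,S)\}$. For every admissible choice of the values, Algorithm 3 has the following properties.*

i) *The sequence $\{x_n\}$ converges strongly to a point of $S$.*

ii) *Let $\varepsilon>0$ and $0<\delta\le\min\{1,\varepsilon/2\}$. Suppose that $\|Ax-Ay\|\le\varepsilon/4$ whenever $x,y\in C\cap B(x_0,\bar R)$ and $\|x-y\|\le\delta$. Put $K=2\bar R/\delta$. Then the first index $n$ with $r(x_n)<\varepsilon$ satisfies*
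$$n\le\Gamma_mK^{2+2/m}(\log_2K)^{4m+5},$$
*and all error levels requested up to that index are at least $\Gamma_m^{-1}(\log_2K)^{-2m-2}$. The constant $\Gamma_m$ depends only on $m$.*

*Proof*

**Claim 1** *Some call of depth $0$ does not terminate, and all calls of depth $0$ have radius at most $\bar R$.*

Suppose that $\mathrm{Cut}(x_0,R,0)$ returns $(y,u)$, and let $p\in S$. By Lemmas 3.4 ii) and 2.2 iii),
$$\tfrac18R\le\langle u,x_0-p\rangle+\langle u,p-y\rangle\le\|x_0-p\|+\tfrac1{16}(\|x_0-p\|+R).$$
Thus $R\le17\operatorname{dist}(x_0,S)$. The claim follows because the radii start at $1$ and double.

**Claim 2** *Assertion i) holds.*

A non-terminating call reaches Step 2 and, by Lemma 3.4 iii), starts finitely many calls of the next depth. The last of them does not terminate. We obtain nested non-terminating calls $\mathrm{Cut}(\xi_j,R_j,j)$, $j\ge0$, with $R_j\to0$.

Once the $j$th of these calls has started, all further terms $x_n$ lie in $C\cap B(\xi_j,R_j)$. So $\{x_n\}$ is a Cauchy sequence. Its limit $x^*\in C$ is also the limit of $\{\xi_j\}$. Continuity of $A$ at $x^*$ gives $\omega(\xi_j,R_j)\to0$. None of these calls returns in Step 1, so Lemma 3.5 yields
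$$r(\xi_j)<\max\{2R_j,4\omega(\xi_j,R_j)\}\to0.$$
Hence $r(x^*)=0$.

**Claim 3** *Assertion ii) holds.*

The index $n$ exists by i). Let $J\geq1$ be the smallest integer with $\Pi:=M_0\cdots M_{J-1}\ge K$. Then $J\le1+\log_2K$ and $\Pi<KM_{J-1}$.

A call of depth $J$ has radius at most $\bar R/\Pi\le\delta$, and its ball lies in $B(x_0,\bar R)$. If its center has residual at least $\varepsilon$, it returns in Step 1 by Lemma 3.5. Consequently, the first $n$ calls all have depth at most $J$.

By Lemma 3.4 iii), each call of depth $0$ accounts for at most
$$1+N_0+\dots+N_0\cdots N_{J-1}\le2\Pi^{2+2/m}$$
calls of depth at most $J$. There are at most $1+\log_2\bar R\le\log_2K$ calls of depth $0$. Therefore
$$n\le2(\log_2K)(KM_{J-1})^{2+2/m},\qquad M_{J-1}=\big(8(J+1)(J+2)\big)^m.$$
The error levels used are at least $\sigma_J=\frac12\big(8(J+2)(J+3)\big)^{-m-1}$. Since $J+3\le5\log_2K$, both estimates follow. □

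**Remark 3.2** A suitable $\delta$ exists whenever $A$ is uniformly continuous on bounded sets, and the algorithm does not need to know it. If $A$ is Hölder continuous with exponent $\alpha\in(0,1]$, one can take $K=O(\varepsilon^{-1/\alpha})$ as $\varepsilon\to0$. The number of evaluations is then polynomial in $1/\varepsilon$, while the required error level is a negative power of $\log(1/\varepsilon)$.

## 4 Illustrations

The first example shows that Algorithm 1 tolerates no fixed relative error, even for linear monotone mappings.

*Example 4.1* Identify $C=H=\mathbb R^2$ with $\mathbb C$. Given $\sigma\in(0,1)$ and $\gamma>0$, choose $\tau>0$ with $\gamma\tau\le\sigma$. Let $Ax=i\tau x$, so that $S=\{0\}$. Run Algorithm 1 from $x_1\neq0$ with the $\sigma$-values $\tau(i-\sigma)x$, and put $\zeta=\gamma\tau(i-\sigma)$.

Since $\operatorname{Re}\zeta<0$, the linesearch accepts $\lambda_n=\gamma$. Hence $y_n=(1-\zeta)x_n$ and
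$$x_{n+1}=\big(1-t\zeta(1-\zeta)\big)x_n,\qquad t=\frac{1-\operatorname{Re}\zeta}{|1-\zeta|^2}>0.$$
We have $\operatorname{Re}\big(\zeta(1-\zeta)\big)=\gamma\tau\big(\gamma\tau(1-\sigma^2)-\sigma\big)<0$. The multiplier therefore has modulus greater than one, and $\|x_n\|\to\infty$.

The second example shows that Condition 2 is strictly weaker than the hypotheses of [17].

*Example 4.2* Let $C=H=\ell^2$, with unit vectors $f_k$, and let
$$Ax=\Big(1+\sum_{k\ge1}k\max\{0,\langle x,f_k\rangle-\tfrac12\}\Big)(x-f_1).$$
The sum is locally finite, so $A$ is continuous. It is a positive multiple of a monotone mapping, and $S=\{f_1\}$. However, $f_k\rightharpoonup0$ while $\|Af_k\|\to\infty$. Thus $A$ is neither sequentially weakly continuous nor uniformly continuous on the unit ball. Theorems 3.2 and 3.6 i) apply to it.

## 5 Conclusions

For solvable variational inequalities with continuous pseudo-monotone mappings, a convergent method that works at a known relative error level $\sigma$ exists exactly when $\sigma<1/\sqrt2$. Below this level, convergence is strong in every real Hilbert space. At this level, every method can fail in the plane, even for uniformly continuous mappings. A recursive projection method also converges strongly when the error level decreases slowly, and has dimension-free bounds under uniform continuity on bounded sets. We leave open whether such bounds are possible for pseudo-monotone mappings at a fixed positive error level.
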